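# PAC-Bayesian Bounds for Gaussian Processes with Learned Covariance Functions

Claude

*Autonomous unpublished manuscript*

The PAC-Bayesian theorem certifies a Gaussian process classifier only if its covariance function was fixed before the training sample was seen. In practice the covariance function is fitted to that sample, and Seeger [1, Sect. 3.3.1] warns that continuous optimisation of it voids the guarantee. We show that, to first order, the guarantee survives even if the kernel is optimised over an infinite-dimensional family. The theorem holds simultaneously for all scale mixtures of RBF kernels, or for all dot-product kernels with non-negative coefficients, in any input dimension and for any data distribution. At bounded signal-to-noise ratio, the relative entropy $D$ only has to be replaced by $(\sqrt D+\operatorname{polylog} n)^2$. The leading constant remains one, and we prove that a correction of order $\sqrt D$ is unavoidable. The proof rests on the fact that the entropy of a kernel matrix increases as the length scale shrinks, which limits how far the matrix can move over all scales together.

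Section 1 describes the problem and the kernel families. The main theorem, its proof and the lower bound occupy Section 2. In Section 3 we treat evidence maximisation, learned metrics and noise-free models with finitely many hyperparameters. Earlier work is compared in Section 4, and Section 5 discusses limitations.

## 1 Learned Priors and PAC-Bayesian Theorems

### 1.1 The Need for Bounds with Learned Kernels

Let $S=\{(x_i,y_i)\}$ be an i.i.d. sample of size $n\ge2$ with $y_i\in\{-1,+1\}$. Write $D_{\rm Ber}^{-1}(\hat p,\varepsilon)$ for the interval of all $p$ whose Bernoulli relative entropy satisfies $D_{\rm Ber}[\hat p\|p]\le\varepsilon$. For a fixed prior $P$, Theorem 3.1 of [1] states that with probability at least $1-\delta$, all posteriors $Q$ satisfy

$$\mathrm{gen}(Q)\in D_{\rm Ber}^{-1}\Big(\mathrm{emp}(S,Q),\ \tfrac1n\big(D[Q\|P]+\log\tfrac{n+1}\delta\big)\Big).\tag{1}$$

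A union bound extends (1) to a list of kernels written down in advance. This requires committing to a parametric form and to a grid of hyperparameter values. We would like to choose the whole shape of the kernel from the sample.

Some structure is needed for this, and counting hyperparameters does not provide it. In Section 2.7 we will see a family with a single hyperparameter for which (1) fails completely.

### 1.2 Gibbs Classifiers. Chains of Kernels

We use the probit model with unit noise variance. Under the prior $P_K$, the latent function $u$ is a centred Gaussian process with covariance $K$, and the training noises $\zeta_1,\dots,\zeta_n$ are independent $N(0,1)$ variables. A posterior $Q$ is any distribution of $(u,\zeta_1,\dots,\zeta_n)$. With $\Phi$ and $\varphi$ the standard normal c.d.f. and density,

$$\mathrm{emp}(S,Q)=\frac1n\sum_{i=1}^n Q\{y_i(u(x_i)+\zeta_i)\le0\},\qquad \mathrm{gen}(Q)=\mathbb E_Q\mathbb E_{(x,y)}\Phi(-yu(x)).$$

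If $Q$ leaves the $\zeta_i$ at their prior, these are the errors of a probabilistic Gibbs rule in the sense of [1, Sect. 3.2.2]. As usual, we assume measurability where it is needed.

A *correlation kernel* is a covariance function with unit diagonal. We say that $R'$ *follows* $R$ if $R'=R\cdot M$ pointwise, for a correlation kernel $M$ with non-negative values. This relation is transitive. A *chain* is a set of correlation kernels such that, of any two, one follows the other.

Fix $q$ chains, and let $\mathcal K$ consist of all mixtures $K=\int R\,d\mu(R)$, where $\mu$ is a finite measure on their union. Put $\kappa(K)=\max\{1,K(x,x)\}$. There are three main examples.

- **Radial kernels** ($q=1$). The RBF kernels $e^{-w\|x-x'\|^2}$, $w\ge0$, form a chain. By Schoenberg's theorem [2], their mixtures are exactly the continuous radial kernels valid in every dimension. They include all Matérn and rational quadratic kernels, and their sums and products.
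- **Dot-product kernels** ($q=2$). On a unit sphere, the even and the odd powers of $\langle x,x'\rangle$ form two chains. Their mixtures are all continuous dot-product kernels valid in every dimension [2]. They include the kernels of infinitely wide fully connected networks of any depth.
- **Hierarchical kernels** ($q=1$). For nested partitions of the input space, the indicators of sharing a cell form a chain. A mixture has one free variance per level.

## 2 The PAC-Bayesian Theorem for Learned Kernels

### 2.1 Mixtures along Chains

**Theorem 1.** *There is an absolute constant $c$ with the following property. For any data distribution, with probability at least $1-\delta$ over $S$, simultaneously for all $K\in\mathcal K$ and all $Q$, the error $\mathrm{gen}(Q)$ lies within $2/n$ of the interval $D_{\rm Ber}^{-1}(\mathrm{emp}(S,Q),\varepsilon)$, where*

$$\varepsilon=\frac1n\Big(\sqrt{D[Q\|P_K]+\log(1/\delta)}+c\sqrt{q\,\kappa(K)}\,\log^6n\Big)^2.\tag{2}$$

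The bound does not depend on the input dimension, the range of length scales or the number of mixture components. Both $K$ and $Q$ may depend on $S$ in any way.

We first reduce to a finite population. On it we construct draws from all the priors out of one Gaussian vector, and show that these draws form a small set. This yields an exponential moment bound which is uniform in $K$, and convex duality finishes the proof.

Throughout, $L=\log n$, $N=4n^2$, and $C$ denotes absolute constants which may change from line to line. If $\varepsilon\ge L$, the interval contains $[1/n,1-1/n]$ and there is nothing to prove. We may therefore assume that $n$ exceeds any given constant, that $q\kappa(K)\le n$, and that $D[Q\|P_K]+\log(1/\delta)\le nL$.

### 2.2 Reduction to a Finite Problem

**Lemma 1.** *Let $\varepsilon$ be any function of $(K,Q)$. Suppose that for every data distribution which is uniform on a list of $N$ examples, with probability at least $1-\delta/2$, $\mathrm{gen}(Q)$ is within $1/n$ of $D_{\rm Ber}^{-1}(\mathrm{emp}(S,Q),\varepsilon)$ for all $(K,Q)$. Then the same holds for every data distribution, with $2/n$ in place of $1/n$ and with probability at least $1-\delta$.*

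*Proof.* Draw the list i.i.d., and draw $S$ from it with replacement. With probability at least $7/8$ the $n$ indices are distinct. Given this, $S$ is an i.i.d. sample and is independent of the other $N-n$ examples.

If $S$ violates the conclusion, choose a violating pair $(K,Q)$ as a function of $S$. By Chebyshev's inequality, with probability at least $2/3$ the average error of $Q$ on the other examples is within $1/(2n)$ of $\mathrm{gen}(Q)$. The average over the whole list is then within $3/(4n)$ of it, so the statement for the list is violated. Hence the probability of violating the conclusion is at most $\frac{12}{7}\cdot\frac\delta2\le\delta$. ∎

From now on the list is fixed, kernels are $N\times N$ matrices, and $S$ consists of $n$ independent uniform indices. Fix a power of two $\kappa\in[1,2n]$, and consider kernels with $\kappa(K)\le\kappa$.

Along a chain, each matrix entry is monotone. Rounding all entries down to multiples of $n^{-17}$ therefore splits the chains into at most $n^C$ classes. Choose one member of each class, and list these chain by chain, in chain order, as $R_1,\dots,R_J$. Repeating the last one, we may take $J=2^r-1$ with $r\le CL$.

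Put $h=n^{-16}/J$, and let $\mathcal K'$ be the finite set of matrices

$$K'=h\sum_{a=1}^tR_{j(a)},\qquad j(1)\le\dots\le j(t),\quad th\le\kappa.\tag{3}$$

Replacing kernels by their representatives and rounding the weights down shows that every $K$ under consideration is entrywise within $n^{-15}$ of some $K'\in\mathcal K'$. This set is far too large for a union bound.

### 2.3 Coupling the Priors

For a positive semidefinite matrix $\rho$ of trace one, let $H(\rho)=-\operatorname{tr}\rho\log\rho\in[0,\log N]$. We write $\circ$ for the entrywise product.

**Lemma 2.** *If $\rho'=M\circ\rho$ for a correlation matrix $M$ with non-negative entries, then*

$$\|\rho^{1/2}-\rho'^{1/2}\|_F^2\le2\big(H(\rho')-H(\rho)\big).$$

*Proof.* Let $(\lambda_s,e_s)$ and $(\lambda'_t,e'_t)$ be the eigenpairs of $\rho$ and $\rho'$. The matrix $T_{st}=(e_s\circ e'_t)^TM(e_s\circ e'_t)$ is doubly stochastic, and $\lambda'_t=\sum_sT_{st}\lambda_s$. Since $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$,

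$$H(\rho')-H(\rho)=\sum_{s,t}T_{st}\Big(\lambda_s\log\frac{\lambda_s}{\lambda'_t}-\lambda_s+\lambda'_t\Big)\ge\sum_{s,t}T_{st}\big(\sqrt{\lambda_s}-\sqrt{\lambda'_t}\big)^2.$$

With $X=\rho^{1/2}$ and $X'=\rho'^{1/2}$, the right side equals $\sum_{i,j}(X_{ij}^2+X_{ij}'^2-2M_{ij}X_{ij}X'_{ij})$. As $0\le M_{ij}\le1$, each term is at least $(X_{ij}-X'_{ij})^2/2$. ∎

Call $I=(s,s+2^l]\subset(0,J]$ *dyadic of level $l$* if $2^{l+1}$ divides $s$. Say that $j$ *uses* $I$ if $s+2^l\le j<s+2^{l+1}$. By binary expansion, $(0,j]$ is the disjoint union of the at most $r$ intervals which $j$ uses.

**Lemma 3.** *There are Euclidean vectors $v_{i,j}$ with $v_{i,0}=0$ and $\langle v_{i,j},v_{i',j}\rangle=R_j(i,i')$ for $j\ge1$, whose increments $v_i((s,t])=v_{i,t}-v_{i,s}$ satisfy*

$$\sum_{I\text{ dyadic}}|v_i(I)|^2\le CqL^2\qquad\text{for every }i\le N.\tag{4}$$

*Proof.* Let $\Lambda=\operatorname{diag}(\nu_i)$ for a positive probability vector $\nu$. Put $\rho_j=\Lambda^{1/2}R_j\Lambda^{1/2}$ and $\rho_0=0$, and take for $v_{i,j}$ the $i$-th row of $\Lambda^{-1/2}\rho_j^{1/2}$. These vectors have the required inner products, and

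$$\sum_i\nu_i|v_i((s,t])|^2=\|\rho_t^{1/2}-\rho_s^{1/2}\|_F^2.$$

The intervals of one level are disjoint. By Lemma 2, those with both endpoints in a common chain contribute at most $2q\log N$ in total. There are at most $q$ others, and each contributes at most $4$. So the $\nu$-average of the left side of (4) is at most $rq(2\log N+4)$.

This average is bilinear in $\nu$ and in the joint Gram matrix of all the $v_{i,j}$. The admissible Gram matrices form a compact convex set. By the minimax theorem, one of them satisfies the bound for all $\nu$, and hence for every $i$. ∎

Let $\xi=(\xi_a)_{a\le\kappa/h}$ consist of independent standard Gaussian vectors. For a run $\Omega$ of consecutive indices, put $|\Omega|=h\cdot\#\Omega$ and $\xi(\Omega)=\sqrt h\sum_{a\in\Omega}\xi_a$. For $K'$ as in (3), the set $\Omega_I=\{a\le t: j(a)\text{ uses }I\}$ is such a run, and each $a$ belongs to at most $r$ of these runs. The vector with coordinates

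$$f_i^{K'}(\xi)=\sqrt h\sum_{a\le t}\langle v_{i,j(a)},\xi_a\rangle=\sum_I\langle v_i(I),\xi(\Omega_I)\rangle\tag{5}$$

is centred Gaussian with covariance $K'$. Thus a single $\xi$ yields a draw from every prior.

### 2.4 Covering the Coupled Draws

Let $\mathcal N(\mathcal F,\gamma)$ be the covering number of $\mathcal F\subset\mathbb R^N$ at radius $\gamma$ in the maximum norm. The next lemma is the mistake-bound argument of Zhang [3].

**Lemma 4.** *Let $F=\frac12\|\cdot\|^2$ satisfy $F(x+z)\le F(x)+\langle\nabla F(x),z\rangle+\frac s2\|z\|^2$, and let $\|\psi_i\|\le a$ for $i\le N$. Then $\mathcal F=\{(\langle\theta,\psi_i\rangle)_i:\|\theta\|_*\le B\}$ satisfies*

$$\log\mathcal N(\mathcal F,\gamma)\le sa^2B^2\gamma^{-2}\log(2N+1).$$

*Proof.* Given $\theta$, start from $x=0$. While some $i$ and sign $\sigma$ satisfy $\sigma\langle\theta-\nabla F(x),\psi_i\rangle>\gamma$, add $\sigma\gamma\psi_i/(sa^2)$ to $x$. Each step increases $\langle\theta,x\rangle-F(x)$ by at least $\gamma^2/(2sa^2)$, and this quantity never exceeds $B^2/2$. So there are at most $sa^2B^2/\gamma^2$ steps. The final $\nabla F(x)$ gives a $\gamma$-approximation, and it is determined by the sequence of signed indices. ∎

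Fix $\ell\in(0,1]$. The *type* of $K'$ is the list of pairs $(I,\Omega_I)$ with $|\Omega_I|>\ell$. Since $\sum_I|\Omega_I|\le r\kappa$ and there are at most $n^C$ possible pairs, the number of types is at most $\exp(CL^2\kappa/\ell)$.

**Lemma 5.** *There is a function $d(\xi)$ with $\mathbb Ee^{d^2/4}\le2$ such that the following holds. For each $\xi$ and each type, the set $\mathcal F$ of vectors $f^{K'}(\xi)$ with $K'$ of that type satisfies*

$$\log\mathcal N(\mathcal F,\gamma)\le CqL^6\big(\kappa+\ell\,d(\xi)^2\big)/\gamma^2\qquad(\gamma>0).$$

*Proof.* Call $\xi$ good if $|\langle v_i(I),\xi(\Omega)\rangle|\le C\sqrt{L|\Omega|}\,|v_i(I)|$ for all $i,I,\Omega$. There are at most $n^C$ such triples, so for suitable $C$ the good set has probability at least $1/2$. Let $d$ be the Euclidean distance to this set. Gaussian isoperimetry gives $\Pr\{d>t\}\le e^{-t^2/2}$, whence $\mathbb Ee^{d^2/4}\le2$.

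Write $\xi=\xi'+\xi''$ with $\xi'$ good and $|\xi''|=d$. The terms of (5) with $|\Omega_I|>\ell$ are constant within a type. In the remaining terms we cover the contributions of $\xi''$ and $\xi'$ separately, each at radius $\gamma/2$.

For $\xi''$, apply Lemma 4 with the Euclidean norm, $\psi_i=(v_i(I))_I$, and $\theta_I=\xi''(\Omega_I)$ on the remaining terms. Here $a^2\le CqL^2$ by (4), and Cauchy–Schwarz gives $B^2\le r\ell d^2$.

For $\xi'$, index coordinates by pairs $(I,\Omega)$ with $\Omega$ non-empty. Put

$$\psi_i(I,\Omega)=\frac{\langle v_i(I),\xi'(\Omega)\rangle}{\sqrt{|\Omega|}},\qquad\theta(I,\Omega)=\sqrt{|\Omega|}\;\mathbb I\{\Omega=\Omega_I,\ |\Omega|\le\ell\}.$$

Use the norm $\|\psi\|^2=\sum_I\|\psi(I,\cdot)\|_s^2$ with exponent $s=L$. Since $\frac12\|\cdot\|_s^2$ is $(s-1)$-smooth for $s\ge2$, Lemma 4 applies. In dimension $n^C$ we have $\|\cdot\|_L\le C\|\cdot\|_\infty$, so goodness and (4) give $a^2\le CqL^3$. Finally $B^2\le\sum_I|\Omega_I|\le r\kappa$. Adding the two bounds proves the lemma. ∎

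The small factor $\ell$ in front of $d^2$ is what will preserve the constant one in front of the relative entropy.

### 2.5 A Uniform Exponential Moment

For $f\in\mathbb R^N$ let $\pi_i(f)=\Phi(-y_if_i)$ and $p(f)=N^{-1}\sum_i\pi_i(f)$. Fix $b\in[n^{-3},1-n^{-3}]$ and $\alpha\in[1/n,1/4]$, and define

$$V_b(p)=\frac{b^2p(1-p)}{1-bp},\qquad T(f)=\sum_{i\in S}\log\frac{1-b\pi_i(f)}{1-bp(f)},\qquad U(f)=T(f)-\alpha nV_b(p(f)).$$

For a single $f$ we have $\mathbb E_Se^{T(f)}=1$. The term subtracted in $U$ pays for a maximum over $f$.

**Lemma 6.** *If $\mathcal F$ is finite and $\log\mathcal N(\mathcal F,\gamma)\le A/\gamma^2$ for all $\gamma>0$, where $A\ge1$, then*

$$\log\mathbb E_S\max_{f\in\mathcal F}e^{U(f)}\le CL^3A/\alpha.$$

*Proof.* Put $\gamma^2=\alpha/(C_0L^2)$, with $C_0$ a large constant. Split $\mathcal F$ into at most $e^{4A/\gamma^2}$ cells of diameter at most $\gamma$. It suffices to prove the bound for one cell. Let $f^0$ minimise $V_b(p(f))$ over the cell, and put $p_0=p(f^0)$.

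Write $G(t)=\log(1-b\Phi(-t))$ and $g_i(f)=G(y_if_i)$. Let $\mathbb E_0$ denote expectation when indices are drawn with probabilities proportional to $e^{g_i(f^0)}$. For $Z\in\mathbb R^N$ put $Z[S]=\sum_{i\in S}(Z_i-\mathbb E_0Z)$. A change of measure and Jensen's inequality give

$$\mathbb E_S\max_fe^{T(f)}\le\mathbb E_0\exp\max_f\,(g(f)-g(f^0))[S].\tag{6}$$

*Derivative bounds.* Let $\omega_i$ be the maximum of $G'$ within distance $2\gamma$ of $y_if^0_i$. We have $G'=b\varphi e^{-G}$ and $e^{G(t)}\ge\max\{\Phi(t),n^{-3}\}$, and Mills' ratio gives

$$\varphi(t)\le C(1+|t|)\Phi(t)\Phi(-t).$$

Therefore $G'\le\bar\omega:=Cb\sqrt L$ everywhere, and $G'(t)\le bn^{-5}$ for $|t|>4\sqrt L$.

If $|y_if_i^0|\le5\sqrt L$, then $\log\varphi$ and $G$ vary by $O(1)$ on the window defining $\omega_i$, so $e^{g_i(f^0)}\omega_i\le Cb\sqrt L\,\pi_i(f^0)(1-\pi_i(f^0))$. Otherwise $\omega_i\le bn^{-5}$. Averaging over $i$ and using the concavity of $\pi(1-\pi)$,

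$$\Sigma:=n\bar\omega\,\mathbb E_0\omega\le CL\big(nV_b(p_0)+1\big).\tag{7}$$

*Chaining.* Let $m$ be the largest integer with $3\gamma2^m\bar\omega\le1$. Then $0\le m\le CL$. For $1\le l\le m$, choose $f^l$ within $\gamma2^{-l}$ of $f$ from a minimal cover.

The increment $Z^l=g(f^l)-g(f^{l-1})$ takes at most $\exp(2A4^l/\gamma^2)$ values. It satisfies $|Z_i^l|\le3\gamma2^{-l}\omega_i$, so $4^l|Z_i^l|\le1$. From $e^x\le1+x+x^2$ for $x\le1$ we get

$$4^{-l}\log\mathbb E_0\exp\big(4^l\max_fZ^l[S]\big)\le2A/\gamma^2+9\gamma^2\Sigma.$$

The remainder $(g(f)-g(f^m))[S]$ is at most $Y=\gamma2^{-m}(\sum_{i\in S}\omega_i+n\mathbb E_0\omega)$. Using $e^x\le1+2x$ on $[0,1]$ and $2^{-m}<6\gamma\bar\omega$, we get $\frac12\log\mathbb E_0e^{2Y}\le18\gamma^2\Sigma$.

The weights $1/2,4^{-1},\dots,4^{-m}$ sum to less than one. By Hölder's inequality, the logarithm of the right side of (6) is at most $CL(A/\gamma^2+\gamma^2\Sigma)$. For large $C_0$, (7) bounds this by $CL^3A/\alpha+\alpha nV_b(p_0)$. The choice of $f^0$ completes the proof. ∎

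Apply Lemma 6 for each $\xi$ and each type, with $A$ from Lemma 5 and $\ell=\alpha/(C_1qL^9)$. For large $C_1$, the resulting exponent is at most $Cq\kappa L^9/\alpha+d^2/4$. Averaging over $\xi$ and summing over the types gives

$$\mathbb E_S\max_{K'\in\mathcal K'}\mathbb E_{f\sim N(0,K')}e^{U(f)}\ \le\ \mathbb E_\xi\mathbb E_S\max_{K'\in\mathcal K'}e^{U(f^{K'}(\xi))}\ \le\ \exp(Cq\kappa L^{11}/\alpha).\tag{8}$$

### 2.6 The Convex Duality Step

Apply Markov's inequality to (8). Take a union bound over the powers of two $\kappa$ and $\alpha$, and over the multiples $b$ of $n^{-3}$, in the ranges above. With probability at least $1-\delta/4$, all these choices satisfy

$$\max_{K'\in\mathcal K'}\log\mathbb E_{N(0,K')}e^U\le Cq\kappa L^{11}/\alpha+\log(1/\delta).\tag{9}$$

Fix such a sample and any $K,Q$. Take $\kappa\in[\kappa(K),2\kappa(K))$, and take $K'\in\mathcal K'$ entrywise within $2n^{-15}$ of $K$. Let $f$ be the restriction of $u$ to the list. By the chain rule, $D[Q\|P_K]\ge D_1+D_2$, where $D_1$ is the relative entropy of $f$ and $D_2$ is the conditional relative entropy of the training noises given $f$.

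We use the duality inequality $\mathbb E_Q\psi\le D[Q\|P]+\log\mathbb E_Pe^\psi$ three times. Applied to the noises given $f$, it yields, with $\hat p=\mathrm{emp}(S,Q)$,

$$n\hat p\log(1-b)\le D_2+\mathbb E_Q\sum_{i\in S}\log(1-b\pi_i(f)).\tag{10}$$

Next, write $f=K^{1/2}z$, where $z$ has relative entropy $D_1$ with respect to $N(0,I)$. Duality with $\psi=|z|^2/4$ gives $\mathbb E|z|^2\le4D_1+2N\log2\le10n^2$. In operator norm,

$$\|K^{1/2}-K'^{1/2}\|\le\|K-K'\|^{1/2}\le n^{-6},$$

and $U$ is $Cn^4$-Lipschitz in the maximum norm. Therefore

$$\mathbb E_QU(f)\le1+\mathbb EU(K'^{1/2}z)\le1+D_1+\log\mathbb E_{N(0,K')}e^U.\tag{11}$$

The function $V_b$ is concave with $V_b'\le b^2$, so $-\log(1-bp)-\alpha V_b(p)$ is convex and increasing in $p$. Put $X=D[Q\|P_K]+\log(1/\delta)$. Jensen's inequality and (9)–(11) show that every $p\in[0,\mathrm{gen}(Q)]$ satisfies

$$n\big(\hat p\log(1-b)-\log(1-bp)-\alpha V_b(p)\big)\le X+Cq\kappa L^{11}/\alpha.\tag{12}$$

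This holds trivially for $b=0$ as well.

Take $p=\mathrm{gen}(Q)-1/n$, and assume $p>\hat p$, since otherwise the upper bound holds. The maximum of $\hat p\log(1-b)-\log(1-bp)$ over $b\in[0,1]$ is $D_{\rm Ber}[\hat p\|p]$. It is attained at $b^*=\beta(\hat p)$, where $\beta(t)=(p-t)/(p(1-t))$. As $\beta$ is concave and vanishes at $p$,

$$D_{\rm Ber}[\hat p\|p]=\int_{\hat p}^p-\log(1-\beta(t))\,dt\ \ge\ \tfrac12b^*(p-\hat p)=\tfrac12V_{b^*}(p).$$

In (12), use the largest multiple $b$ of $n^{-3}$ strictly below $b^*$. Passing from $b^*$ to $b$ lowers the term $-\log(1-bp)$ by at most $n^{-2}$, and does not lower the other two terms. With $B^2=Cq\kappa L^{11}$ we obtain $(1-2\alpha)\,nD_{\rm Ber}[\hat p\|p]\le X+B^2/\alpha$, and hence

$$nD_{\rm Ber}[\hat p\|p]\le X+4\alpha X+2B^2/\alpha.$$

Let $\alpha$ be the largest power of two not exceeding $\min\{1/4,B/\sqrt X\}$. It is at least $1/n$, because $X\le nL$. The right side is then at most $(\sqrt X+4B)^2$.

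This is the upper bound on $\mathrm{gen}(Q)$. The lower bound follows by applying it with all labels reversed. Lemma 1 completes the proof of Theorem 1. ∎

### 2.7 The Correction Term Is Necessary

Let $Q_K$ be the exact posterior, that is, $P_K$ conditioned on $y_i(u(x_i)+\zeta_i)>0$ for all $i$. Then

$$\mathrm{emp}(S,Q_K)=0,\qquad D[Q_K\|P_K]=-\log P(\mathbf y|K),\tag{13}$$

where $P(\mathbf y|K)$ is the marginal likelihood, or evidence.

**Theorem 2.** *There is $c'>0$ such that for all large $n$, some data distribution on $\mathbb R\times\{-1,+1\}$ has the following property. With probability at least $0.9$, some mixture $K$ of RBF kernels with $K(x,x)\le1$ satisfies $D[Q_K\|P_K]\le n$ and*

$$nD_{\rm Ber}[\mathrm{emp}(S,Q_K)\|p]\ge D[Q_K\|P_K]+c'\sqrt n\qquad\text{whenever }|p-\mathrm{gen}(Q_K)|\le2/n.$$

Thus the correction in (2) cannot be reduced to $(1+D)^a\operatorname{polylog}n$ for any $a<1/2$.

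*Proof.* Let the labels be fair coins, independent of the inputs. Then $\mathrm{gen}=1/2$, and the left side is at least $n\log2-4$. By (13), it suffices to make $\log(2^nP(\mathbf y|K))$ at least a constant times $\sqrt n$.

Fix a large constant $G$. Put $H=\lfloor\sqrt n/G\rfloor$, $m=n/(GH)$ and $z=\sqrt{2\log G}$. An input is $x=\rho^{2g}\upsilon$, with its *group* $g$ uniform on $\{1,\dots,GH\}$ and $\upsilon$ uniform on $[0,1]$. Give weight $\mu_l$ to the RBF kernel with $w=\rho^{2-4l}$.

As $\rho\to0$, the $l$-th kernel correlates all sample points in groups $g\ge l$ perfectly and makes all others independent. In this limit, $u(x_i)+\zeta_i$ in group $g$ is a common level $F_g$ plus independent noise of variance $\sigma_g^2=1+\sum_{l>g}\mu_l$. The levels form a Gaussian random walk with step variances $\mu_l$. The evidence is continuous in the kernel matrix, so we may work in the limit and then take $\rho$ small.

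Let $Y_g$ be the sum of the labels in group $g$. Divide the groups into $H$ consecutive blocks of $G$. Let $g_j$ maximise $Y_g$ among the first $G-1$ groups of block $j$. Put $\mu_l=z^2/m$ for all $l$ of the form $g_j$ or $g_j+1$, and $\mu_l=0$ otherwise. The total weight is at most $2z^2/G\le1$. The walk takes a value $A_j$ on group $g_j$, and then a value $B_j$ on at most $2G$ subsequent groups.

With $\beta=\sqrt{2/\pi}$, we have $\log2\Phi(t)\ge\beta t-\beta^2t^2/2-C|t|^3$. We bound the log evidence from below by convex duality, using the independent trial distributions

$$A_j\sim N\Big(\frac{z\sigma_{g_j}}{\beta\sqrt m},\frac1m\Big),\qquad B_j\sim N\Big(0,\frac1{Gm}\Big).$$

Their relative entropy with respect to the walk is at most $\frac12\log G+2\log z+C$ per block.

With probability tending to one, all groups have $(1+o(1))m$ members. Then group $g_j$ contributes at least $zY_{g_j}/\sqrt m-z^2/2-C$ to the expectation of $\sum_i\log2\Phi(y_iF_{g(i)}/\sigma_{g(i)})$, where $g(i)$ is the group of $x_i$. The groups at level $B_j$ together contribute at least $-C$.

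Given the group sizes, the blocks are independent. By the central limit theorem and Chebyshev's inequality, the average of $Y_{g_j}/\sqrt m$ converges in probability to the expected maximum of $G-1$ standard normals. For large $G$ this exceeds $0.95z$. So with probability tending to one,

$$\log(2^nP(\mathbf y|K))\ge H\big(0.4\log G-2\log z-C\big)\ge H.\qquad∎$$

Nor can the chain assumption be replaced by stationarity. Take $K_\omega(x,x')=\cos\omega(x-x')$, uniform inputs on $[0,1]$, and random labels. The inputs are almost surely rationally independent. By Kronecker's theorem, the kernel matrix comes arbitrarily close to $(y_iy_j)$ as $\omega$ varies, and the evidence of that matrix is $\int\Phi^n\varphi=1/(n+1)$. So $\mathrm{emp}=0$ and $D\le\log(n+2)$ are attained, although $\mathrm{gen}=1/2$.

## 3 Application to Gaussian Process Classification

### 3.1 Evidence Maximisation

Let $\hat K\in\mathcal K$ be chosen in any way, for instance by maximising the evidence subject to $\kappa(K)\le\kappa$. By (13) and Theorem 1, with probability at least $1-\delta$,

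$$\mathrm{gen}(Q_{\hat K})\le1-\exp\Big[-\frac1n\Big(\sqrt{\log\frac1{\delta P(\mathbf y|\hat K)}}+c\sqrt{q\,\kappa(\hat K)}\,\log^6n\Big)^2\Big]+\frac2n.$$

The left side is the error of sampling labels from the predictive distribution. The predictive classifier has at most twice this error.

For the Laplace and sparse approximations of [1], the relative entropy is computed exactly as there. One may then minimise the bound itself over the kernel. Up to the lower-order terms in Theorem 1, the result is the guarantee which (1) would have given had the best kernel been guessed in advance.

### 3.2 Learning the Metric as Well

**Corollary 1.** *Let $W$ range over the positive semidefinite matrices in a fixed $k$-dimensional linear space. Theorem 1 holds with $q=1$, simultaneously for all kernels $\int e^{-w(x-x')^TW(x-x')}d\mu(w)$, if $ck\log n$ is added to $D[Q\|P_K]$.*

Diagonal $W$ gives automatic relevance determination with an arbitrary radial profile.

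*Proof.* On a list of $N$ examples, the squared distance $r_e(W)$ of each pair $e$ is linear in $W$. Put $\vartheta=n^{-17}$. Classify the matrices $W$ by the signs of all $r_e$ and of all $r_e-(1+\vartheta)^lr_{e'}$ with $|l|\le n^{18}$. These are $n^C$ linear forms in $k$ variables, so there are at most $n^{Ck}$ classes.

Let $W'$ represent the class of $W$. We claim that every RBF matrix for $W$ is entrywise within $2\vartheta$ of one for $W'$. This is trivial if all $r_e$ vanish. Otherwise, changing entries by at most $\vartheta$, we can adjust $w$ so that some $wr_e(W)$ lies in $[\vartheta,1/\vartheta]$. Choose $w'$ with $w'r_e(W')=wr_e(W)$. For every other pair, the two exponents then agree within a factor $1+\vartheta$, or are both at most $\vartheta$, or are both at least $1/\vartheta$. This proves the claim.

So every kernel in question is within $2n^{-15}$ of the set $\mathcal K'$ of some representative. Include the representatives in the union bound leading to (9). ∎

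### 3.3 Finitely Many Hyperparameters without Noise

We now consider the noise-free Gibbs classifier $\operatorname{sgn}u(x)$ used in the experiments of [1], with its own errors emp and gen. Nearby kernel matrices can be mutually singular here, so a different argument is needed.

For a family $\{K_\theta\}$ and $N$ inputs, let $P_\theta(s)$ be the prior probability of the sign vector $s$. Let $\Gamma(N)$ be the supremum, over all choices of inputs, of the Shtarkov sum $\sum_s\sup_\theta P_\theta(s)$. Rescaling the kernels does not change $\Gamma$.

**Theorem 3.** *For any data distribution, with probability at least $1-\delta$, for all $\theta$ and $Q$, $\mathrm{gen}(Q)$ is within $2/n$ of $D_{\rm Ber}^{-1}(\mathrm{emp}(S,Q),\varepsilon)$, where*

$$n\varepsilon=D[Q\|P_\theta]+\log\frac{n+1}\delta+\log2\Gamma(4n^2).$$

*Moreover, the following hold for $N\ge4$.*

*(a) For RBF kernels with arbitrary variance and length scale, $\Gamma(N)\le N^2/4$.*

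*(b) Let $K_\theta$, $\theta\in\Theta\subset\mathbb R^k$, be correlation kernels, and let $a\ge1$. Suppose that for every $m\ge2$, each function $\theta\mapsto K_\theta(x,x')$ is uniformly within $2^{-m}$ of a rational function of degree at most $m^a$ without poles in $\Theta$. Then $\log\Gamma(N)\le Cak\log N$.*

Part (b) applies with $a=1$ to $e^{-(x-x')^TW(x-x')}$, with no bound on $W$. Indeed $(\sum_{j\le m}t^j/j!)^{-1}$ is within $2^{-m}$ of $e^{-t}$ on $[0,\infty)$ [4].

*Proof.* On a list of $N=4n^2$ examples, use the prior on sign vectors proportional to $\sup_\theta P_\theta(s)$. The signs under $Q$ have relative entropy at most $D[Q\|P_\theta]+\log\Gamma(N)$ with respect to it. Now apply (1) and Lemma 1.

(a) Delete repeated inputs, so that the correlation matrix $R$ is nonsingular for $w>0$. Plackett's identity [5] states that

$$\frac{\partial P(s)}{\partial R_{ij}}=\frac{s_is_j}{2\pi\sqrt{1-R_{ij}^2}}\ \Pr\{\operatorname{sgn}u_l=s_l\text{ for }l\ne i,j\mid u_i=u_j=0\}.$$

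The absolute values sum over $s$ to $2/(\pi\sqrt{1-R_{ij}^2})$, whose integral over $R_{ij}\in[0,1]$ is one. Each $R_{ij}$ is monotone in $w$, so the total variations of the functions $w\mapsto P_w(s)$ sum to at most $\binom N2$. The supremum of a function is at most half the sum of its two end values and its total variation. Hence $\Gamma(N)\le1+\frac12\binom N2\le N^2/4$.

(b) We use two classical results. By Newman [6], for $m\ge5$ there is a rational function of degree at most $m$ within $3e^{-\sqrt m}$ of $\sqrt t$ on $[0,1]$. By Warren's theorem [7, 8], $N$ polynomials of degree at most $\Delta$ in $k$ variables produce at most $(C\Delta N)^k$ sign vectors.

Approximate the entries of $K_\theta$, symmetrically, within $\eta=4^{-N}/(8N^3)$, and add $N\eta I$. The resulting matrix has spectrum in $[0,N+1]$ and is within $2N\eta$ of $K_\theta$ in operator norm. Apply to it a rescaled Newman approximant of degree $CN^2$. This gives a matrix $A_\theta$ with $\|A_\theta-K_\theta^{1/2}\|\le2^{-N}/N$. By Cramer's rule, its entries are rational in $\theta$ of degree at most $N^{Ca}$.

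Let $\xi\sim N(0,I)$. The rows of $K_\theta^{1/2}$ are unit vectors, and two linear forms in $\xi$ differ in sign with probability equal to their angle divided by $\pi$. So $\operatorname{sgn}A_\theta\xi\ne\operatorname{sgn}K_\theta^{1/2}\xi$ with probability at most $2^{-N}$. Therefore

$$\sum_s\sup_\theta P_\theta(s)\le1+\mathbb E_\xi\,\#\{\operatorname{sgn}A_\theta\xi:\theta\in\Theta\}\le N^{Cak},$$

where Warren's theorem is applied to the products of numerators and denominators. ∎

Part (a) can be used at realistic sample sizes, since it adds only $\log(8n^4)$ to the numerator of (1). For $n=5000$ this is about $36$. The first experiment in [1, Table 3.2] reports an empirical error of $1.54\%$ and a bound of $6.7\%$, with hyperparameters selected on separate data. The same empirical error and relative entropy give about $7.6\%$ under Theorem 3. That bound remains valid if both hyperparameters are optimised on the training sample.

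## 4 Related Work

The closest PAC-Bayesian work is that of Reeb, Doerr, Gerwinn and Rakitsch [9]. They train Gaussian processes by minimising the bound, and round the hyperparameters to a finite grid paid for by a union bound. Other routes to data-dependent priors split the sample [10] or require the selection to be differentially private [11]. Viallard et al. [12] interpolate between relative entropy and Wasserstein distance, for a prior which is fixed in advance. To our knowledge, no earlier result keeps the form and leading constant of (1) over the families of Section 1.2. By Theorem 2, no argument with a purely additive polylogarithmic cost could do so.

For margin classifiers, Srebro and Ben-David [13] bound the cost of kernel learning by the pseudo-dimension of the family, which is infinite for the radial class. Ying and Zhou [14] and Ying and Campbell [15] treat Gaussian kernels of arbitrary widths and their mixtures. These bounds depend on an RKHS norm, which corresponds to posteriors that only shift the prior mean, and they lose constant or logarithmic factors in the leading term. Theorem 1 covers all posteriors, including the exact one. Its form resembles Kneip's theorem on ordered linear smoothers [16], where selection from an ordered family also costs only a lower-order term.

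Several of our tools are borrowed. Lemma 2 is a form of the entropy gain inequality for unital quantum channels of Buscemi, Das and Wilde [17]. The dyadic decomposition is that of the Rademacher–Menshov theorem, and Lemma 4 is from [3]. Chaining for suprema of likelihoods, as in Lemma 6, goes back to Opper and Haussler [18]. Priors defined on an enlarged sample appear in Catoni [19], and Shtarkov sums are linked to PAC-Bayesian bounds by Grünwald and Mehta [20]. The first statement of Theorem 3 combines these two ideas, and its new content lies in parts (a) and (b). The use of Warren's theorem for parameterised classifiers follows Goldberg and Jerrum [8].

## 5 Discussion

For radial, dot-product and hierarchical kernels, the covariance function in the PAC-Bayesian theorem may be learned from the training sample at a cost of order $\sqrt D$, up to logarithmic factors, and this order is optimal. For the parametric families of Theorem 3, the cost is $O(\log n)$ per hyperparameter, with no restriction on their range and no need for noise.

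We have not optimised the constant or the power of the logarithm in Theorem 1, so it is not numerically useful at the sample sizes of [1]. It concerns the Gibbs rule with probit noise, and its correction grows with the signal-to-noise ratio. We do not know whether that dependence is necessary. Finally, our results make a bound minimised over kernels valid. They do not show that its minimiser has the smallest generalisation error, which is the separate question about slack raised in [1, Sect. 3.2.6.2].
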